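# How many parameters does a near-optimal non-reversible linear drift need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift $-(I+J)Sx$, with $J$ antisymmetric, can bring an $N$-dimensional Gaussian diffusion to equilibrium at the rate $\operatorname{Tr}(S)/N$, and no faster. We ask what fraction $\rho$ of this rate can be guaranteed for every $S$ when $J$ must be taken from a class fixed in advance. For $0<\rho<1$, the smallest dimension of a semialgebraic class that guarantees $\rho$ is $\varphi(\rho)N^2+O(N)$, where $\varphi$ is explicit and $\varphi(1)=1/8$. For matrices with $k\ge 3N/2$ freely placed entries above the diagonal, the guaranteed fraction lies between $k/(5N^2)$ and $20k/N^2$. The hard examples in these results are ill-conditioned. We also show that at least a constant times $N^2/\log N$ entries remain necessary when the condition number is bounded in terms of $\rho$ alone.

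## 1 Introduction

### 1.1 Motivation

Let $S$ be a real symmetric positive definite $N\times N$ matrix, $N\ge2$, and let $\mathcal A_N$ be the space of real antisymmetric matrices. For every $J\in\mathcal A_N$, the diffusion
$$dX_t=-(I+J)SX_t\,dt+\sqrt2\,dW_t$$
preserves the centered Gaussian law with covariance $S^{-1}$. Its exponential rate of convergence is
$$\lambda(S,J)=\min\operatorname{Re}\sigma\big((I+J)S\big).$$
Lelièvre, Nier and Pavliotis [1] proved that
$$\max_{J\in\mathcal A_N}\lambda(S,J)=\frac{\operatorname{Tr}S}{N}\tag{1}$$
and gave an algorithm that produces a maximizer. Its output is in general a full matrix, which is costly to store and to apply.

It is tempting to expect that much less would do. Optimality only constrains the real parts of $N$ eigenvalues, whereas $J$ has $N(N-1)/2$ entries. Moreover, in the complex additive inverse eigenvalue problem, $N$ diagonal parameters suffice to assign the whole spectrum [2]. We show that this count is wrong by a factor of order $N$ for problem (1), even if one settles for a fixed fraction of the optimum.

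### 1.2 Structured perturbations

Define the *efficiency* of a nonempty class $\mathcal J\subset\mathcal A_N$ by
$$\operatorname{eff}(\mathcal J)=\inf_{S>0}\ \sup_{J\in\mathcal J}\ \frac{\lambda(S,J)}{\operatorname{Tr}(S)/N}\in[0,1].$$
The class is chosen before $S$. The element $J$ may depend on $S$ in any way and may be arbitrarily large.

We consider semialgebraic classes, and measure their number of parameters by their dimension. The main example is the class $\mathcal S_k$ of matrices with at most $k$ nonzero entries above the diagonal, in arbitrary positions. It has dimension $k$ for $k\le N(N-1)/2$. Other examples are sums of sparse and low-rank matrices, products of sparse factors, and the matrices computed by linear circuits with $k$ weighted edges. Parametrizations that involve $S$ itself, such as $J=S^{-1/2}KS^{-1/2}$ with $K$ sparse, are not covered.

### 1.3 Bibliography

The value in (1) goes back to Hwang, Hwang-Ma and Sheu [3], and its attainment is also studied in [4]. Guillin and Monmarché [5] optimize the diffusion matrix together with the drift. In that setting, Arnold and Signorello [6] bring the prefactor arbitrarily close to one and improve the bound on the Frobenius norm of the drift. More recently, the construction of [1] has been used in generative diffusion models [7], and the choice of $J$ has been studied for the discretized dynamics [8]. We know of no earlier superlinear lower bound on the number of entries or parameters of $J$.

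Several of our tools are borrowed. Obtaining generic lower bounds by counting dimensions is classical in algebraic complexity, see for instance [9]. The limits in Section 3 are a real version of the complete skew forms of [10]. The constructions use the basis with constant diagonal of [1, Proposition 3], the plane rotations from its proof, and averaging by fast rotation as in [3, 11].

### 1.4 Outline of the paper

Section 2 turns a bound on the rate into an inequality for a determinant in two variables. No normality or boundedness of the drift is needed for this step. Section 3 deduces that the fast eigenspace of $S$ must lie in a very special position relative to $J$. Section 4 contains the matching constructions, and Section 5 treats bounded condition numbers. The standard results that we quote are stated in Appendix A.

### 1.5 Main results

For $0<\rho\le1$ and $0\le x<1$, set
$$\varphi_\rho(x)=\frac{\rho x(1-x)^2}{2(1-\rho x)},\qquad \varphi(\rho)=\max_x\varphi_\rho(x).$$
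The maximum is attained at $x_\rho=2/(3+\sqrt{9-8\rho})\le 1/2$. In particular $\varphi(1)=1/8$, and $\varphi(\rho)\sim 2\rho/27$ as $\rho\to0$.

**Theorem 1.** *Let $0<\rho<1$, and let $D_N(\rho)$ be the smallest dimension of a semialgebraic class with efficiency at least $\rho$. Then*
$$\varphi(\rho)N^2-N\ \le\ D_N(\rho)\ \le\ \varphi(\rho)N^2+2N .$$
*The lower bound also holds for $\rho=1$.*

Thus about a quarter of the parameters of $\mathcal A_N$ are necessary to approach (1), and about a quarter suffice for any fixed fraction $\rho<1$.

The obstruction already appears with two time scales. Given an orthogonal splitting $\mathbb R^N=F\oplus W$, with $\dim F=r\ge1$ and $\dim W=s\ge1$, write $P_F,P_W$ for the projections and
$$S_{F,\varepsilon}=P_F+\varepsilon P_W .$$

**Theorem 2.** *Let $\mathcal J$ be semialgebraic of dimension $k$, with $2k+s<s^2$. For almost every subspace $F$ of codimension $s$,*
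$$\limsup_{\varepsilon\to0}\ \sup_{J\in\mathcal J}\lambda(S_{F,\varepsilon},J)\le\frac{2k+s}{s^2+2k+s}.$$

For comparison, the unconstrained optimum tends to $r/N$. For sparse matrices, Theorem 2 gives the right order throughout the range $k\ge 3N/2$.

**Theorem 3.** *If $3N/2\le k\le N(N-1)/2$, then*
$$\frac{k}{5N^2}\le\operatorname{eff}(\mathcal S_k)\le\frac{20k}{N^2}.$$

In the worst case, each nonzero entry therefore buys a share of order $N^{-2}$ of the optimal rate. The last result does not require $\varepsilon\to0$.

**Theorem 4.** *For every $\rho\in(0,1)$ there are $\kappa,c,N_0>0$ with the following property. For each $N\ge N_0$ there is an $S$ with condition number $\kappa$ such that*
$$\lambda(S,J)<\rho\,\frac{\operatorname{Tr}S}{N}\qquad\text{for all } J\in\mathcal S_k,\quad k\le \frac{cN^2}{\log N}.$$

Theorem 2, the lower bound in Theorem 1 and the upper bound in Theorem 3 are proved in Section 3.3. The two converse bounds are Propositions 3 and 4. Theorem 4 is proved in Section 5.

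**Remark 1.** Unbounded condition numbers are essential in Theorem 1. If $\rho<1$ and the condition number is bounded, then compactness and (1) show that a finite class suffices. Note also that our constructions use very large entries, and we make no claim about their time discretization.

## 2 A useful determinant

Fix $F$ and $J$, and define
$$p(a,b)=\det(J+aP_F+bP_W).$$
Expand in an orthonormal basis adapted to $F\oplus W$. The principal minors of a real antisymmetric matrix are nonnegative, so $p$ has nonnegative coefficients. Hence
$$f(x,y)=\log p(e^x,e^y)$$
is convex. With $X=(J+aP_F+bP_W)^{-1}$, its gradient at $(\log a,\log b)$ has the components
$$n_F(a,b)=a\operatorname{Tr}(P_FX)\in[0,r],\qquad n_W(a,b)=b\operatorname{Tr}(P_WX)\in[0,s].$$

**Proposition 1.** *Let $0<g\le 1/2$, $0<\theta<g/(1-g)$ and $R\ge1$. There are $C,\varepsilon_0>0$, depending only on $g,\theta,R$, such that the following holds. If $\varepsilon<\varepsilon_0$ and $\lambda(S_{F,\varepsilon},J)\ge g$, then, with $\ell=\log(1/\varepsilon)$,*
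$$n_W(1,b)\le CN/\ell\qquad\text{for }0<b\le R,\tag{2}$$
$$n_F(a,b)\ge\theta\, n_W(a,b)-CN/\ell\qquad\text{for }a\ge1,\ 0<b\le Ra.\tag{3}$$

*Proof.* Write $S=S_{F,\varepsilon}$, and let $\mu_1,\dots,\mu_N$ be the eigenvalues of $(I+J)S$. Then
$$\chi(z):=p(1+z,1+z/\varepsilon)=\det(I+J+zS^{-1})=\det S^{-1}\prod_j(z+\mu_j).$$
Put $x=\log a\ge0$ and $y=\log b$. We may assume $\varepsilon<g/2$.

*Step 1.* Since $\operatorname{Re}\mu_j\ge g$, we have $|1+\mu_j|\le C|\mu_j-\varepsilon|$. As $p$ is nondecreasing in each variable,
$$p(1,1/\varepsilon)\le\chi(1)\le C^N\chi(-\varepsilon)=C^Np(1-\varepsilon,0)\le C^Np(a,b).$$
The tangent plane of $f$ at $(x,y)$ lies below $f$ at $(0,\ell)$. Therefore
$$(\ell-y)\,n_W(a,b)\le x\,n_F(a,b)+CN.\tag{4}$$
Taking $x=0$ gives (2).

*Step 2.* For $w\ge2$ we have $|\mu_j-g-w|\le|\mu_j-g+w|$, so $|\chi(-g-w)|\le\chi(w-g)$. Since $\det(J-D)=(-1)^N\det(J+D)$ for symmetric $D$, this reads
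$$p\Big(w-1+g,\ \frac{w+g-\varepsilon}{\varepsilon}\Big)\le p\Big(w+1-g,\ \frac{w-g+\varepsilon}{\varepsilon}\Big).\tag{5}$$
Let $A_w$ and $B_w=(x_w,y_w)$ be these two points in logarithmic coordinates. Then $B_w-A_w$ is a positive multiple of $(1,-\theta_w)$, where
$$\theta_w=\frac{\operatorname{artanh}((g-\varepsilon)/w)}{\operatorname{artanh}((1-g)/w)}.$$
Choose $w_0\ge2$ and $\varepsilon_0$ so that $\theta\le\theta_w\le1$ for all $w\ge w_0$ and $\varepsilon<\varepsilon_0$. By (5) and convexity,
$$n_F-\theta_w n_W\ge0\quad\text{on the ray } B_w+[0,\infty)\,(1,-\theta_w).\tag{6}$$

*Step 3.* The function $\delta(w)=y-y_w+\theta_w(x-x_w)$ is continuous and tends to $-\infty$ as $w\to\infty$.

Suppose that $\delta(w_0)\ge0$. Then $\delta(w)=0$ for some $w\ge w_0$, so $(x,y)=B_w+t(1,-\theta_w)$ for some real $t$. For $\varepsilon_0$ small,
$$(1+\theta_w)t=(y_w-x_w)-(y-x)\ge\ell-\log(2R)>0 .$$
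Thus (3) follows from (6).

Suppose that $\delta(w_0)<0$. Then $y+\theta x\le\ell+C$. Together with $y\le x+\log R$, this gives $\ell-y\ge c\ell$, with $c>0$, for small $\varepsilon_0$. Multiply (4) by $\theta$ and use $\theta x\le\ell-y+C$ and $n_F\le N$. We get
$$(\ell-y)(\theta n_W-n_F)\le CN,$$
which proves (3). ∎

## 3 The obstruction for two time scales

In this section $N$ is fixed, and $\mathcal J$ is semialgebraic of dimension $k$.

### 3.1 Limits of antisymmetric matrices

The singular values of $J$ may diverge at many different speeds as $\varepsilon\to0$. We record all these scales at once. If $\sigma_1\le\dots\le\sigma_N$ are the singular values, set $\beta_n=1+\sigma_n$ and
$$\Psi(J)=\Big(\beta_n^{-1},\ (I+J/\beta_n)^{-1}\Big)_{1\le n\le N}.$$
This map is bounded and semialgebraic. By (A1), the closure $\mathcal K$ of $\Psi(\mathcal J)$ is a compact semialgebraic set of dimension at most $k$.

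Let $\Psi(J_\nu)\to\xi\in\mathcal K$, with $\|J_\nu\|\to\infty$, and take an index $n$ such that $\beta_n\to\infty$. Let $G$ be the limit of the normal matrices $(I+J_\nu/\beta_n)^{-1}$. By the spectral theorem:

- The range $L$ of $G$ is the limit of the spectral subspace of $J_\nu^TJ_\nu$ for the singular values that are $O(\beta_n)$.
- $G$ vanishes on $L^\perp$, and equals $(I+\Omega)^{-1}$ on $L$ for an antisymmetric operator $\Omega$ on $L$.
- The kernel of $\Omega$ is the limit of the subspace for the singular values that are $o(\beta_n)$.

For each range that occurs, keep the smallest such index $n$. This produces a flag and antisymmetric operators
$$L_0\subsetneq L_1\subsetneq\dots\subsetneq L_T=\mathbb R^N,\qquad \Omega_t:L_t\to L_t,\qquad\ker\Omega_t=L_{t-1}\quad(1\le t\le T).\tag{7}$$
The space $L_0$, possibly zero, corresponds to the bounded singular values. These data depend only on $\xi$, and they do so semialgebraically.

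The position of $F$ relative to (7) is described by the integers
$$r_t=\dim(F\cap L_t),\qquad s_t=\dim L_t-r_t,$$
and by the nullity $h_t$ of the form induced by $\Omega_t$ on $(F\cap L_t)/(F\cap L_{t-1})$. This quotient has codimension $s_t-s_{t-1}$ in the symplectic space $L_t/L_{t-1}$, so $h_t\le s_t-s_{t-1}$. Set
$$c(\xi,F)=\sum_{t=1}^T\Big[r_{t-1}(s_t-s_{t-1})+\frac{h_t(h_t-1)}2\Big].$$

**Lemma 1.** *For fixed $\xi$, the subspaces $F$ with prescribed integers $r_t,h_t$ form, if there are any, a set of codimension $c(\xi,F)$ in the Grassmannian.*

*Proof.* Prescribing the $r_t$ defines an orbit of the stabilizer of the flag in $GL_N(\mathbb R)$. Its tangent space at $F$ consists of the maps $F\to\mathbb R^N/F$ that preserve the induced filtrations. Its codimension is thus $\sum_t r_{t-1}(s_t-s_{t-1})$.

The orbit fibers over the product of the Grassmannians of the quotients $L_t/L_{t-1}$. In a symplectic space, the map that sends a linearly independent family to its antisymmetric Gram matrix is a submersion. The antisymmetric matrices of nullity $h$ have codimension $h(h-1)/2$, since locally they are defined by the vanishing of an antisymmetric $h\times h$ Schur complement. Adding the codimensions proves the lemma. ∎

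### 3.2 A positive rate forces a special position

**Proposition 2.** *Suppose that $\varepsilon_\nu\to0$, that $\lambda(S_{F,\varepsilon_\nu},J_\nu)\ge g$ with $0<g\le1/2$, and that $\Psi(J_\nu)\to\xi$. Then $\|J_\nu\|\to\infty$ and*
$$c(\xi,F)\ge\frac{g}{1-g}\,\frac{s^2}2-\frac s2 .$$

*Proof.* Fix $0<\theta<g/(1-g)$, so that $\theta<1$. By (2),
$$\operatorname{Tr}\big(P_W(I+J_\nu^TJ_\nu)^{-1}\big)=n_W(1,1)\longrightarrow0 .$$
Hence $\|J_\nu\|\to\infty$ and $L_0\subset F$, that is, $s_0=0$.

We claim that
$$r_{t-1}\ge\theta(s_t-h_t),\qquad 1\le t\le T.\tag{8}$$
Let $\beta=\beta(\nu)\to\infty$ be the scale that defines $\Omega_t$. Fix $a,b>0$ and put $D=aP_F+bP_W$. The matrices $X_\nu=(J_\nu/\beta+D)^{-1}$ are bounded, and so are $J_\nu X_\nu/\beta$ and $X_\nu J_\nu/\beta$. Every limit point of $X_\nu$ therefore has its range in $L_t$ and vanishes on $L_t^\perp$.

Project the identity $(J_\nu/\beta+D)X_\nu=I$ onto the spectral subspace that tends to $L_t$. This shows that the limit of $X_\nu$ on $L_t$ is the inverse of
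$$\Omega_t+aI+(b-a)Q,$$
where $Q$ is the compression of $P_W$ to $L_t$. Let $\pi(a,b)$ be the determinant of this operator. Apply (3) at $(\beta a,\beta b)$, with $R=\max(1,b/a)$, and pass to the limit:
$$a\,\partial_a\log\pi\ \ge\ \theta\, b\,\partial_b\log\pi\qquad(a,b>0).\tag{9}$$

Split $L_t=E_0\oplus E_1\oplus E_2\oplus E_3$ orthogonally, so that

- $E_0=F\cap L_{t-1}$,
- $E_0\oplus E_1$ is the radical of the form $\Omega_t$ on $F\cap L_t$,
- $E_0\oplus E_1\oplus E_2=F\cap L_t=\ker Q$.

Then $\dim E_1=h_t$, $\dim E_3=s_t$, and $Q$ is positive definite on $E_3$. Both $\Omega_t$ and $Q$ vanish on $E_0$, so $\pi=a^{r_{t-1}}\pi_1$ for a polynomial $\pi_1$.

The block of $\Omega_t$ on $E_2$ is invertible and is not coupled to $E_1$. Eliminating it at $a=0$ gives, up to a nonzero constant,
$$\pi_1(0,b)=\det\begin{pmatrix}0&B\\-B^T&\Omega'+bQ\end{pmatrix}=\det(\Omega'+bQ)\,\det\big(B(\Omega'+bQ)^{-1}B^T\big).$$
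Here the blocks refer to $E_1\oplus E_3$, and $\Omega'$ does not depend on $b$. The matrix $B$ has rank $h_t$, because $E_1\cap\ker\Omega_t=\{0\}$. Thus $\pi_1(0,b)$ has degree exactly $s_t-h_t$. Letting $a\to0$ and then $b\to\infty$ in (9) proves (8).

Now put $\Delta_t=s_t-s_{t-1}$. By (8) and $\theta<1$,
$$r_{t-1}\Delta_t+\frac{h_t^2}2\ \ge\ \theta\Big[(s_t-h_t)\Delta_t+\frac{h_t^2}2\Big]=\frac\theta2\Big[s_t^2-s_{t-1}^2+(\Delta_t-h_t)^2\Big].$$
Sum over $t$, using $s_0=0$, $s_T=s$ and $\sum_t h_t\le s$. Then let $\theta\uparrow g/(1-g)$. ∎

### 3.3 Counting dimensions

*Proof of Theorem 2.* Consider the pairs $(\xi,F)$ such that $\xi\in\mathcal K$ has vanishing coordinate $\beta_N^{-1}$ and $c(\xi,F)>k$. They form a semialgebraic set. By Lemma 1, its fibers over $\mathcal K$ have dimension less than $rs-k$. By (A1), its projection to the Grassmannian has dimension less than $rs$, and hence measure zero.

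Take $F$ outside this projection, and suppose that the conclusion fails. The claimed bound is less than $1/2$. Hence there are $g\le1/2$ with $g/(1-g)>(2k+s)/s^2$, and sequences $\varepsilon_\nu\to0$ and $J_\nu\in\mathcal J$ with $\lambda(S_{F,\varepsilon_\nu},J_\nu)\ge g$. Along a subsequence, $\Psi(J_\nu)\to\xi$. Proposition 2 gives $c(\xi,F)>k$, a contradiction. ∎

*Proof of the lower bound in Theorem 1.* Let $\operatorname{eff}(\mathcal J)\ge\rho$ and $1\le r\le N/2$. Put $g=\rho r/N\le1/2$. Then
$$2k+s\ge\frac g{1-g}\,s^2 .$$
This is obvious if $2k+s\ge s^2$, and follows from Theorem 2 otherwise. Consequently
$$k\ge N^2\varphi_\rho(r/N)-N/2,$$
which also holds trivially for $r=0$.

The function $\varphi_\rho(x)/x$ is decreasing and at most $1/2$. For $r=\lfloor Nx_\rho\rfloor$ we therefore have $\varphi_\rho(r/N)\ge\varphi(\rho)-1/(2N)$, and the bound follows. ∎

*Proof of the upper bound in Theorem 3.* We may assume $20k<N^2$, which forces $N\ge31$. Take $s=\lfloor N/2\rfloor$, so that $\operatorname{Tr}(S_{F,\varepsilon})/N\ge1/2$. Since $s\le k/3$,
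$$\frac{2(2k+s)}{s^2}\le\frac{56\,k}{3(N-1)^2}\le\frac{20k}{N^2}<1 .$$
Theorem 2 applies and bounds $\operatorname{eff}(\mathcal S_k)$ by the left-hand side. ∎

## 4 Construction of efficient classes

As in [1], we use that $(I+J)S$ is similar to $S+\tilde J$, where $\tilde J=S^{1/2}JS^{1/2}$. We write $x\wedge y=xy^T-yx^T$.

### 4.1 Separated frequencies

Given a basis $x=(x_1,\dots,x_N)$, let $(\psi_n)$ be the Gram–Schmidt orthonormalization of $(S^{1/2}x_n)$. Set
$$d_n=\psi_n^TS\psi_n,\qquad J_\tau(x)=\sum_{l=1}^{M}\tau^{M+1-l}\,x_{2l-1}\wedge x_{2l},\qquad M=\lfloor N/2\rfloor .$$
The numbers $d_n$ depend only on $S$ and on the flag spanned by $x$.

**Lemma 2.** $\displaystyle\liminf_{\tau\to\infty}\lambda(S,J_\tau(x))\ge\min_n d_n$.

*Proof.* Congruence by a fixed invertible matrix changes singular values by bounded factors. So the eigenvalues of $\tilde J_\tau$ are $\pm i\omega_l$, with $\omega_l\asymp\tau^{M+1-l}$, together with $0$ if $N$ is odd.

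The sum of the first $l$ terms of $\tilde J_\tau$ has range $\operatorname{span}(\psi_1,\dots,\psi_{2l})$, and its least nonzero singular value is of order $\tau^{M+1-l}$. The other terms are $O(\tau^{M-l})$. Hence the $l$-th invariant plane tends to $\operatorname{span}(\psi_{2l-1},\psi_{2l})$, and the kernel, if any, tends to $\mathbb R\psi_N$.

By (A2), the real parts of the eigenvalues of $S+\tilde J_\tau$ tend to the numbers $(d_{2l-1}+d_{2l})/2$, together with $d_N$ if $N$ is odd. ∎

### 4.2 A class of minimal dimension

**Proposition 3.** *For $0<\rho<1$, there is a semialgebraic class with efficiency at least $\rho$ and dimension at most $\varphi(\rho)N^2+2N$.*

*Proof.* Choose $\gamma\in(\rho,1)$ with $\varphi(\gamma)N^2\le\varphi(\rho)N^2+1$. By homogeneity we may assume $\operatorname{Tr}S=N$. The positive semidefinite matrices of trace $N$ form a compact set, and a finite union of classes has the largest of their dimensions. It is thus enough to fix one such matrix $S_0$, and to build a class that serves all positive definite $S$ near $S_0$.

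Let $r$ be the rank of $S_0$, and put $s=N-r$ and $v=N/r\ge1$. By (A3), the range $F_0$ of $S_0$ has a basis $f_1,\dots,f_r$ such that the vectors $S_0^{1/2}f_l$ are orthonormal, and the quadratic form $S_0$ equals $v$ on each of them. Let $w_1,\dots,w_s$ be a basis of $\ker S_0$.

*Ordering the basis.* We list these $N$ vectors from right to left, and keep a counter $c$. Start with one of the $f$'s and $c=v$. Then repeat the following rule.

1. If $c<\gamma$, add an $f$ and replace $c$ by $c+v-\gamma$.
2. If $c\ge\gamma$ and some $w$ remains, add it and replace $c$ by $c-\gamma$.
3. If $c\ge\gamma$ and no $w$ remains, add all the remaining $f$'s and stop.

An $f$ is always available in case 1, because $c\ge N-\gamma(N-1)>\gamma$ once they have all been used.

Suppose that the $j$-th added $w$ has $l\ge2$ vectors $f$ on its right. Just before the last of them was added, we had $c<\gamma$. This gives $(l-1)(v-\gamma)<\gamma(j-1)$. In all cases, then, $l\le1+\theta(j-1)$ with $\theta=\gamma/(v-\gamma)$. The number of pairs consisting of a $w$ and an $f$ on its right is therefore at most
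$$s+\theta s^2/2\le N-1+\varphi(\gamma)N^2.$$

*The class.* Add to each $w$ an arbitrary linear combination of the $f$'s on its right. Next, for $n=N-1,\dots,1$ in turn, rotate the pair of vectors in positions $n,n+1$ by an arbitrary angle. Finally form $J_\tau(x)$, $\tau>0$, from the resulting basis $x$. This defines a semialgebraic class of dimension at most $\varphi(\gamma)N^2+2N-1$.

*Choice of the coefficients.* As $S\to S_0$, the span $W(S)$ of the $s$ lowest eigenvectors of $S$ tends to $\ker S_0$. So $W(S)$ contains exactly one vector of each affine space $w_j+F_0$. Replace $w_j$ by this vector. Dropping its components along the $f$'s on its left does not change the flag, so this flag is available in our class.

The image under $S^{1/2}$ of each space of the flag is spanned by a subspace of $W(S)$ and by some of the vectors $S^{1/2}f_l$. The latter are asymptotically orthonormal and orthogonal to $W(S)$, and $S$ tends to zero on $W(S)$. Taking traces of $S$ on these spaces, we find $d_n=v+o(1)$ at the positions of the $f$'s, and $d_n=o(1)$ at the other positions.

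*Choice of the angles.* The rotation in positions $n,n+1$ moves $\psi_n$ through all the lines of $\operatorname{span}(\psi_n,\psi_{n+1})$. It preserves $d_n+d_{n+1}$ and all the other $d$'s. It can give $d_{n+1}$ any value between the two old ones. When position $n$ was filled in case 1 or 2, choose the value closest to $\gamma$. Otherwise take the angle zero.

Without the $o(1)$ terms, each step of the first kind sets $d_{n+1}=\gamma$ and makes $d_n$ equal to the updated counter. All the final values are then at least $\gamma$. The update of the $d$'s is continuous, so the final values exceed $\rho$ for $S$ close to $S_0$. Lemma 2 concludes the proof. ∎

### 4.3 Sparse matrices

**Proposition 4.** *Let $1\le q\le N/2$ and $S>0$. The supremum of $\lambda(S,J)$ over the matrices $J$ supported on $q$ rows, the corresponding columns, and a matching of the other indices, is at least*
$$\frac1{N/q+2}\cdot\frac{\operatorname{Tr}S}N .$$

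These matrices have at most $(q+\frac12)N$ nonzero entries above the diagonal. For $k$ as in Theorem 3, take $q=\lfloor k/N-1/2\rfloor$. Then $2k/(5N)\le q\le N/2$, so $\operatorname{eff}(\mathcal S_k)\ge q/(2N)\ge k/(5N^2)$. This is the lower bound in Theorem 3.

*Proof.* Put $m=\operatorname{Tr}(S)/N$. Let $Z$ index the $q$ largest diagonal entries of $S$, and let $U=S^{1/2}\mathbb R^Z$. Since $(S^2)_{ZZ}\ge(S_{ZZ})^2$, the compression of $S$ to $U$ has trace
$$\operatorname{Tr}\big((S_{ZZ})^{-1}(S^2)_{ZZ}\big)\ge\operatorname{Tr}S_{ZZ}\ge qm .$$
By (A3), $U$ has an orthonormal basis $u_1,\dots,u_q$ with $u_j^TSu_j\ge m$.

Let $J_0$ be supported on a maximal matching of $Z^c$, with weights $\tau,\tau^2,\dots$, and let $\Omega$ be the compression of $\tilde J_0$ to $U^\perp=S^{-1/2}\mathbb R^{Z^c}$. If $K\in\mathcal A_N$ also has compression $\Omega$ to $U^\perp$, then $S^{-1/2}KS^{-1/2}$ agrees with $J_0$ on $Z^c\times Z^c$, and so has the required support. By (A2), applied to large multiples of $K$, it suffices to find such a $K$ with simple spectrum whose unit eigenvectors satisfy $z^*Sz\ge m/(N/q+2)$, up to an arbitrarily small error.

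The operator $\Omega$ is obtained from the $Z^c$ block of $J_0$ by a fixed congruence. Thus $U^\perp$ splits into invariant planes with frequencies of orders $\tau,\tau^2,\dots$, and at most one line on which $\Omega=0$. Distribute these pieces among $u_1,\dots,u_q$, adding each to a group of least dimension. Each group is a space $\mathbb Ru\oplus E$ of dimension $n\le N/q+2$. On it we take $K=\Omega|_E+w\wedge u$, with $w\in E$ chosen as follows.

*Lengths of the components of $w$.* Let $h(x)=\det(x-i\Omega|_E)$ and $H(x)=n\int_0^xh$. Let $\omega$ be a positive root of $h$, and let $j$ be the number of roots of smaller modulus. As $\tau\to\infty$, a suitable multiple of $h(\omega t)$ tends to $t^j(t^2-1)$. The primitive of this polynomial that vanishes at $0$ has a simple root at $\sqrt{(j+3)/(j+1)}\in(1,2)$. For large $\tau$, the polynomial $H$ therefore has a root in each of the disjoint intervals $\pm(\omega,2\omega)$.

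The remaining root of $H$ is $0$. It is simple if $n$ is odd. If $n$ is even, it is double, and we add a small constant to $H$ to split it into two small real roots. Now $H$ has $n$ simple real roots, and $H'=nh$. By interlacing and parity,
$$\frac{H(x)}{h(x)}=x-\sum_{h(\omega)=0}\frac{c_\omega}{x-\omega},\qquad c_\omega=c_{-\omega}>0 .$$
Give $w$ a component of squared length $2c_\omega$ in the plane of frequency $\omega$, and of squared length $c_0$ on the line if it is present. The Schur complement formula yields
$$u^T(x-iK)^{-1}u=\frac{h(x)}{H(x)}=\frac1n\sum_{H(\zeta)=0}\frac1{x-\zeta}.$$
So $K$ has simple spectrum on the group, and each unit eigenvector can be written $z=n^{-1/2}u+z'$, with $z'$ in the complexification of $E$.

*Directions of the components of $w$.* If $Kz=i\zeta z$, then $z'=n^{-1/2}(i\zeta-\Omega)^{-1}w$. In each plane, $\operatorname{Re}z'$ is a multiple of $\Omega w$, and on the line it vanishes. In each plane, choose the component of $w$ so that the projection of $Su$ is a multiple of it. Then $\operatorname{Re}z'\perp Su$, and
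$$z^*Sz=\frac{u^TSu}n+z'^*Sz'\ge\frac m{N/q+2}.\tag{10}$$

*The zero eigenvalue.* The nonzero eigenvalues of different groups are distinct by construction. Each group of odd dimension contributes one real unit vector $z_j$ to $\ker K$. Pair these groups, leaving out at most one, and add a term $\eta\,b_{jj'}\,u_j\wedge u_{j'}$ to $K$ for each pair. The compression to $U^\perp$ is unchanged.

On $\ker K$, the matrix $u_j\wedge u_{j'}$ compresses to a nonzero multiple of $z_j\wedge z_{j'}$. Choose the $b_{jj'}$ so that the resulting frequencies are distinct and nonzero. For small $\eta>0$ the whole spectrum is simple. As $\eta\to0$, the eigenvectors issued from the kernel tend to the vectors $(z_j\pm iz_{j'})/\sqrt2$ and to the unpaired $z_j$, if any. All of these satisfy the lower bound in (10), which completes the proof. ∎

## 5 Bounded condition number

*Proof of Theorem 4.* Let $0<\alpha\le1/48$, to be chosen in terms of $\rho$. Let $r=\lceil\alpha N\rceil$, so that $r\le2\alpha N$ for large $N$. The constants $C_j,c_j$ below are absolute. It is enough to treat the largest allowed $k$.

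*Choice of $F$.* Consider the contractions $G=(I+J)^{-1}$ with $J\in\mathcal S_k$. For a fixed support, the functions
$$\det(I+J)\,(G_{jj'}-l/N),\qquad 1\le j,j'\le N,\quad l\in\mathbb Z,\ |l|\le N,$$
are polynomials of degree at most $N$ in $k$ variables, and $\det(I+J)>0$. Two matrices $G$ that give the same signs are within distance $1$ in the Hilbert–Schmidt norm. There are at most $N^{2k}$ supports. By (A4), our set of contractions has a $1$-net with at most $N^{C_1k}$ elements.

Write $G=t(G)I+G^\circ$, where $t(G)=\operatorname{Tr}(G)/N\in[0,1]$. Let $F$ be spanned by the first $r$ columns $o_j$ of a uniformly distributed element of $SO(N)$. Since $G^\circ$ is traceless and $\|G^\circ\|\le2$, we have $\mathbb E(o_j^TG^\circ o_{j'})^2\le 8/N$ for all $j,j'$. Thus $\|P_FG^\circ P_F\|_{HS}$ has mean at most $6\alpha\sqrt N$. It is a $4$-Lipschitz function on $SO(N)$, so by (A5) it exceeds $7\alpha\sqrt N$ with probability at most $2e^{-c_1\alpha^2N^2}$.

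If $k\le c_2\alpha^2N^2/\log N$ and $N$ is large, a union bound over the net provides an $F$ such that
$$\|P_FG^\circ P_F\|_{HS}\le8\alpha\sqrt N\qquad\text{for all }J\in\mathcal S_k.\tag{11}$$

*A large rate makes $n_F$ large.* Apply Proposition 1 with $g=\theta=\rho\alpha$ and $R=1/\alpha$. Fix $\varepsilon<\varepsilon_0$, independent of $N$, such that $C/\ell\le g/4$. Put $S=S_{F,\varepsilon}$, so that $\operatorname{Tr}(S)/N\ge\alpha$.

Suppose that some $J\in\mathcal S_k$ has $\lambda(S,J)\ge g$. By (2), $n_W(a,Ra)<N/2$ at $a=1$, whereas $n_W(a,Ra)\to s>N/2$ as $a\to\infty$. Choose $a\ge1$ and $b=Ra$ with $n_W(a,b)=N/2$. Then (3) gives
$$n_F(a,b)\ge\rho\alpha N/4 .\tag{12}$$

*Sparsity makes $n_F$ small.* Let $G=(I+J/b)^{-1}$, $D=aP_F+bP_W$ and $X=(J+D)^{-1}$. The matrix $D^{1/2}XD^{1/2}$ is a contraction, hence so are $aP_FXP_F$ and $bP_WXP_W$. Since $bX-G$ has rank at most $r$, we have $|n_W-\operatorname{Tr}(P_WG)|\le2r$. Therefore $t(G)\le1/2+3r/N\le5/8$.

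Let $G_F$ be the compression of $G$ to $F$. Apply (11) to $J/b$. It gives a subspace $Y\subset F$ of codimension at most $C_2\alpha^2N$ in $F$ on which $|(G_F-t(G))y|\le|y|/8$, and so $|G_Fy|\le\frac34|y|$. From $X^{-1}=b\,(G^{-1}-(1-\alpha)P_F)$ we obtain, on $F$,
$$aP_FXP_F=\alpha\,G_F\big(I-(1-\alpha)G_F\big)^{-1}.$$
This contraction has norm at most $3\alpha$ on $(I-(1-\alpha)G_F)Y$, a space of the same dimension as $Y$. Taking the trace,
$$n_F(a,b)\le C_2\alpha^2N+3\alpha r\le C_3\alpha^2N .$$
For $\alpha<\rho/(4C_3)$, this contradicts (12). The theorem follows with $\kappa=1/\varepsilon$ and $c=c_2\alpha^2$. ∎

**Remark 2.** We do not know whether the logarithm in Theorem 4 can be removed. The constant $\varphi(\rho)$ is sharp for general semialgebraic classes, but Theorem 3 leaves open the sharp constant for sparse matrices.

## Appendix A. Standard results

**(A1) Semialgebraic dimension** [12, Sections 2.8 and 9.3]. Closures of semialgebraic sets, and their images under semialgebraic maps, are semialgebraic and have no larger dimension. If a semialgebraic map has an image of dimension at most $k$ and fibers of dimension at most $d$, then its domain has dimension at most $k+d$.

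**(A2) First-order perturbation** [13, Chapter II]. Let $S$ be fixed, and let $K_\nu\in\mathcal A_N$ have simple eigenvalues $i\omega_j$, with unit eigenvectors $z_j$. If $\min_{j\ne j'}|\omega_j-\omega_{j'}|\to\infty$, then the eigenvalues of $S+K_\nu$ are $i\omega_j+z_j^*Sz_j+o(1)$.

**(A3) Constant diagonal** [1, Proposition 3]. A positive definite symmetric operator on a Euclidean space has an orthonormal basis in which all its diagonal entries are equal.

**(A4) Sign patterns** [14, 15]. A family of $M\ge k\ge1$ real polynomials of degree at most $d\ge1$ in $k$ variables realizes at most $(CdM/k)^k$ sign vectors in $\{-1,0,1\}^M$, where $C$ is absolute.

**(A5) Concentration** [16, Chapter 5]. If $N\ge3$ and $\Phi:SO(N)\to\mathbb R$ is $L$-Lipschitz for the Hilbert–Schmidt distance, then $\mathbb P(\Phi\ge\mathbb E\Phi+t)\le2\exp(-cNt^2/L^2)$ for $t>0$, where $c>0$ is absolute.
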